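# UNANIMITY IS HARD TO LEARN: A COMPUTATIONAL IMPOSSIBILITY THEOREM FOR PARETO OPTIMALITY IN RLHF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reward models trained from human feedback can violate Pareto optimality by reversing a comparison on which all labelers agree. Existing impossibility results concern particular losses and reward classes, and on a fixed candidate set enough capacity restores the axiom. We ask whether any training method can secure it on unseen prompts. For voters with linear rewards in dimension $d$, the information is available: one anonymous label on each of $O(d/\varepsilon^4)$ comparisons suffices to make the violation rate at most $\varepsilon$. Under subexponential hardness of Learning with Errors, however, no polynomial-time method can guarantee to beat coin flipping on unanimous comparisons by a constant margin, whatever its loss or architecture. This holds even when labelers are identified and each labels $d^{1-\varepsilon}$ comparisons. The exponent is optimal, since $O(d)$ labels allow one to learn a single labeler and make that labeler a dictator. The impossibility also holds when each comparison receives $2^{(\log d)^{1-\varepsilon}}$ anonymous labels and its exact majority label, and almost all comparisons are unanimous. Thus the weakest social-choice axiom faces a computational obstruction that no choice of loss or capacity removes.

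## 1 INTRODUCTION

Reinforcement Learning from Human Feedback (RLHF) aligns a language model through a reward fitted to pairwise comparisons (Ouyang et al., 2022). Labelers disagree, so fitting the reward is an act of aggregation. The least one can ask of it is *Pareto optimality* (PO): a response that everyone prefers should get the higher reward.

Standard training can fail this test. Ge et al. (2024) showed that it fails for a broad family of convex losses with linear rewards, even when every voter is linear. Hollender & Kraiczy (2026) extended the failure to polynomials and one-hidden-layer networks. In response, Anonymous (2027) proved that, once the candidate set is fixed, majority labels and interpolating capacity restore PO, along with majority consistency, pairwise majority consistency, and Condorcet consistency. That work identifies generalization across prompts as its main open direction. A deployed reward is used almost entirely on comparisons that nobody has labeled, so we ask:

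*Can any efficient training method respect unanimous preferences on unseen prompts?*

Under a standard cryptographic assumption, the answer is no for the annotation designs marked ✗ in Table 1. Our learner may use any loss, architecture, or post-processing. It need not produce a reward at all, as long as it can compare two responses in polynomial time.

Table 1: Pareto optimality with linear voters in dimension $d$. Each comparison has $k$ labelers, and each labeler sees $m$ comparisons. In the last five rows, ✓ means an arbitrarily small constant violation rate on unseen comparisons. There ✗ means no constant advantage over coin flipping on some instance, under Assumption 2.3.

| Learner | Data | PO | Source |
|---|---|---|---|
| Convex loss; linear, polynomial, or shallow reward | Complete profile | ✗ | Ge et al. (2024); Hollender & Kraiczy (2026) |
| Interpolating reward | Complete profile | ✓ on the observed candidates | Anonymous (2027) |
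| Unrestricted computation | $k=m=1$ | ✓ | Theorem 3.1 |
| **Any polynomial-time learner** | $k\le 2^{(\log d)^{1-\varepsilon}}$, $m=1$ | ✗ | **Theorem 4.1** |
| Linear programming | $k=O(d)$, $m=1$ | ✓ | Proposition 3.2 |
| **Any polynomial-time learner** | $k=1$, $m\le d^{1-\varepsilon}$ | ✗ | **Theorem 5.1** |
| Linear programming | $k=1$, $m=O(d)$ | ✓ | Proposition 3.2 |

**Main technical result: unanimity costs as much as dictatorship.** Suppose each comparison is labeled once and labeler identities are recorded. One way to obtain PO is to collect $O(d)$ labels from one person, learn that person's reward, and ignore everyone else. We prove that every efficient method needs essentially this many labels per person (Section 5). With $d^{1-\varepsilon}$ labels each, no polynomial number of labelers helps.

**Why exact unanimity is the difficulty.** The usual way to make prediction hard is to let the label be the decryption of the input. A linear voter cannot always decrypt, since linear programming would then break the cipher. Each voter must therefore sometimes fall back on a default vote. If defaults are random, no comparison is unanimous and PO is vacuous. If the default is shared, it is itself a Pareto-optimal predictor, and the failures expose it. Hardness of learning vote shares therefore does not imply hardness of PO. We construct populations that share a default and conceal it through additional dissent, placed only on comparisons that are allowed to be contested.

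### 1.1 Related Work

Halpern et al. (2026) survey social choice in alignment. The linear model is due to Ge et al. (2024). Hollender & Kraiczy (2026) extend PO beyond the observed comparisons and recover it when comparison directions are uniform. Nasipuri et al. (2026) enforce the axioms on a given candidate set using per-candidate slack. Ge et al. (2026) show that two comparisons per voter identify the voter distribution in their query model. We consider arbitrary comparison distributions and all efficient learners.

The closest hardness results concern one halfspace with corrupted labels, in the agnostic model (Daniely, 2016; Tiegel, 2023) or under Massart noise (Diakonikolas et al., 2022). They do not require the noise to come from linear voters, and they provide neither labeler identities nor repeated labels. Logarithmically many repeated labels remove Massart noise bounded away from $1/2$. From this literature and from Klivans & Sherstov (2009) we take the idea of decrypting with polynomial thresholds. We also use rational approximation of the sign function (Newman, 1964; Beigel et al., 1995), interpolation at square nodes (Špalek, 2008), moment-matched priors (as in Wu & Yang, 2016), and Fourier analysis of leakage from secret shares (as in Benhamouda et al., 2018). The main new ingredient is the concealment of a shared default, in particular Lemma D.1.

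## 2 PRELIMINARIES

**Linear voters.** A comparison is a prompt with two responses $y,y'$, represented by $x=\phi(y)-\phi(y')\in\{0,\pm1\}^d\setminus\{0\}$. An *instance* consists of a distribution $\mathcal D$ over comparisons and a finitely supported distribution $\mu$ over voters $\theta\in\mathbb R^d$. Voter $\theta$ votes $\operatorname{sgn}\langle\theta,x\rangle$, and there are no ties on the supports. Let $P(x)$ be the fraction voting $+1$. A comparison is *unanimous* if $P(x)\in\{0,1\}$, and $u$ denotes the $\mathcal D$-probability of this event. Logarithms are to base two.

**Definition 2.1** (Pareto violation)**.** For a predictor $h$,
$$\operatorname{Viol}(h)=\Pr_{x\sim\mathcal D}\big[x\text{ is unanimous and }h(x)\text{ differs from the common vote}\big].$$

A reward $r$ predicts $\operatorname{sgn}(r(y)-r(y'))$. Our hard instances take $\phi(y')=0$, so every nonlinear reward on the features also defines such a predictor. Coin flipping has violation $u/2$.

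**Definition 2.2** (Annotation design)**.** In the $(k,m)$-design the data consist of independent batches. Each batch draws $k$ voters from $\mu$ and $m$ comparisons from $\mathcal D$, all independently. It reveals the comparisons and the $k\times m$ table of votes. A *learner of size $T$* is a randomized Boolean circuit with at most $T$ gates, inputs included, that reads the data and a new $x$ and outputs $h(x)\in\{\pm1\}$.

Size covers both training and evaluation. Requiring the learner to break ties can only lower its violation.

**Learning with Errors (LWE).** Let $q$ be the largest power of two not exceeding $n^5$. Let $\chi$ be the discrete Gaussian on $\mathbb Z$ with parameter $c_0\sqrt n$, for a large constant $c_0$. For a uniform secret $s\in\mathbb Z_q^n$, an LWE sample is $(a,\tilde t)$, where $a\in\mathbb Z_q^n$ is uniform, $e\sim\chi$, and $\tilde t=\langle a,s\rangle+e \bmod q$ (Regev, 2009).

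**Assumption 2.3.** For every $\beta<1$, circuits of size $2^{n^\beta}$ have advantage $o(1)$ in distinguishing independent LWE samples with a common secret from uniform pairs.

This is a non-uniform form of the assumption used by Diakonikolas et al. (2022).

## 3 UNRESTRICTED COMPUTATION AND DEEP ANNOTATION

A single anonymous label does not reveal whether its comparison is unanimous. Such labels nevertheless suffice for PO, with a reward whose size does not grow with the number of prompts.

**Theorem 3.1** (One label is enough information)**.** *For $0<\varepsilon<1/4$, an algorithm with unrestricted computation takes $O(d/\varepsilon^4)$ batches of the $(1,1)$-design and returns a linear reward with $\mathbb E\operatorname{Viol}\le\varepsilon$ on every instance.*

The algorithm fits a population to the labels and returns a random member. Deeper annotation makes the problem efficient.

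**Proposition 3.2** (Efficient learning)**.** *For $0<\varepsilon<1/4$, a linear reward with $\mathbb E\operatorname{Viol}\le\varepsilon$ can be learned in time $\operatorname{poly}(d,1/\varepsilon)$ from either of the following:*

1. *the $(1,m)$-design with $m=O(d\varepsilon^{-1}\log(1/\varepsilon))$;*
2. *the $(k,1)$-design with $k=O(d\varepsilon^{-2}\log(1/\varepsilon))$.*

Both results follow from standard learning theory (Appendix A). They are the benchmarks for our lower bounds.

## 4 MANY LABELERS PER COMPARISON

A natural remedy is to collect several judgments per comparison and then take majority labels or discard disputed pairs. This fails even when dissent is rare on every comparison.

**Theorem 4.1** (Repeated labels do not secure PO)**.** *Under Assumption 2.3, fix $C\ge1$ and $0<\varepsilon<1/4$. Let $d$ be sufficiently large and $k\le2^{(\log d)^{1-\varepsilon}}$. For every learner of size $d^C$ in the $(k,1)$-design, there is an instance with*
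$$u\ge1-\varepsilon,\qquad \min\{P(x),1-P(x)\}\le\varepsilon/k\ \text{ on the support of }\mathcal D,\qquad \mathbb E\operatorname{Viol}\ge\tfrac12-\varepsilon .$$
*This holds even if the learner also receives the population's majority label for each training comparison.*

In the construction, each comparison carries an encrypted instruction telling voters how often to dissent. Where the shared default is wrong, some dissent is unavoidable. Where it is right, the instructed rate is usually zero. We match the moments of the two rate distributions so that $k$ labels cannot tell them apart.

**Axiomatic implications.** On a prompt with two responses, reversing a unanimous comparison violates PO and all three majority axioms at once. The axioms separate when annotation becomes very deep. PO is then tractable by Proposition 3.2, while the majority axioms remain hard.

**Corollary 4.2.** *Under Assumption 2.3, fix $C\ge 1$ and $0<\varepsilon<1/4$, and let $d$ be sufficiently large. For every learner of size $d^C$ that receives the exact value $P(x)$ of each training comparison, there is an instance on which it contradicts the majority with probability at least $1/2-\varepsilon$. Every majority in this instance contains at least a $1-\varepsilon$ fraction of the voters.*

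The proofs are in Appendix C.

## 5 MANY COMPARISONS PER LABELER

Recording who gave each label offers a different advantage: the labels of one person are exactly linearly separable. One might hope to pool this structure across many people. Our main theorem rules this out until a single person can almost be learned alone.

**Theorem 5.1** (Sharp threshold for identified labelers)**.** *Under Assumption 2.3, fix $C\ge1$ and $0<\varepsilon<1/4$. Let $d$ be sufficiently large and $m\le d^{1-\varepsilon}$. For every learner of size $d^C$ in the $(1,m)$-design, there is an instance with*
$$|u-\tfrac12|\le\varepsilon,\qquad \mathbb E\operatorname{Viol}\ge\tfrac14-\varepsilon .$$

Coin flipping has violation $u/2\le1/4+\varepsilon/2$ on this instance. Together with Proposition 3.2, the theorem determines the exponent of the annotation depth needed for efficient PO: $d^{1-\varepsilon}$ labels per person are too few and $O(d)$ suffice. Without the computational constraint, one suffices.

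The proof has three parts (Appendix D). First, we split the features into blocks, so that each labeler sees only constantly many comparisons in any block. Second, each voter holds a random sharing of the decryption key, so its decryption failures reveal essentially nothing beyond the noisy plaintexts. Third, voters carry decoy failure events with the same law as the real one. We show that their reactions to these events can cancel all odd moments of the observed votes. The learner then cannot distinguish the population from its reversal, which has the opposite unanimous preferences.

## 6 CONCLUSION

On a fixed candidate set, suitable labels and capacity secure the social-choice axioms. Across prompts, even PO can be statistically easy and computationally hard. A worst-case guarantee must therefore come from deeper annotation or from assumptions on the voters or comparisons.

Our lower bounds are conditional and use large, specially constructed populations. They do not assert that natural preference data are hard. Two questions remain open: the threshold for $k$ between $2^{(\log d)^{1-\varepsilon}}$ and $O(d)$, and designs in which both $k$ and $m$ exceed one.

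## REFERENCES

Anonymous. Theoretical tensions in RLHF: Reconciling empirical success with inconsistencies in social choice theory. Submitted to ICLR, 2027.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *JCSS*, 1995.

F. Benhamouda, A. Degwekar, Y. Ishai, and T. Rabin. On the local leakage resilience of linear secret sharing schemes. In *CRYPTO*, 2018.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*, 2022.

L. Ge, D. Halpern, E. Micha, A. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. In *NeurIPS*, 2024.

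L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.

D. Halpern, E. Micha, A. Procaccia, B. Schiffer, I. Shapira, and S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.

A. Hollender and S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. In *ICLR*, 2026. Extended version: arXiv:2611.13369.

A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

S. Nasipuri, S. Ray Chowdhury, and S. Roy. Axiom satisfiability of linear rewards in alignment. arXiv:2610.06892, 2026.

D. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

L. Ouyang et al. Training language models to follow instructions with human feedback. In *NeurIPS*, 2022.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

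R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*, 2023.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Theorem 3.1

Let $\mathcal H$ consist of the functions $x\mapsto\mathbb 1[\langle\theta,x\rangle>0]$ for which $\theta$ has no ties on $\{0,\pm1\}^d\setminus\{0\}$. Slightly perturbing the voters shows that $P$ agrees on the support of $\mathcal D$ with a member of $\operatorname{conv}\mathcal H$.

Given $T$ samples with labels coded in $\{0,1\}$, let $\hat P$ minimize the empirical squared loss over $\operatorname{conv}\mathcal H$. The class $\mathcal H$ has VC dimension at most $d$, and hence Rademacher complexity $O(\sqrt{d/T})$. Taking the convex hull preserves this complexity, and composing with the squared loss changes it by at most a constant factor (Bartlett & Mendelson, 2002). The expected excess risk therefore satisfies
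$$\mathbb E\,(\hat P(x)-P(x))^2=O(\sqrt{d/T}).$$
Return a random $\theta$ from a mixture representing $\hat P$. On a unanimous $x$ it errs with probability $|\hat P(x)-P(x)|$. By Cauchy–Schwarz, $\mathbb E\operatorname{Viol}=O((d/T)^{1/4})$. □

### A.2 Proof of Proposition 3.2

For unanimous $x$, let $b(x)$ be the common vote. The sets $\{x\text{ unanimous}:\langle\theta,b(x)x\rangle\le0\}$ have VC dimension at most $d$. By the $\varepsilon$-net theorem (Blumer et al., 1989), $T=O(d\varepsilon^{-1}\log(1/\varepsilon))$ comparisons hit every such set of mass above $\varepsilon/4$, with probability at least $1-\varepsilon/4$. On this event, any $\theta$ that is strictly correct on the unanimous sample points has violation at most $\varepsilon/4$.

For part 1, take $m=T$ and find a strict separator of one voter's labels by linear programming.

For part 2, draw $T$ comparisons and keep those whose $k$ labels agree. These include all the unanimous ones. Find a strict separator of the kept labels if one exists. For an independent voter $\theta^*\sim\mu$, the probability that a given comparison is kept and $\theta^*$ contradicts its labels is
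$$P^k(1-P)+(1-P)^kP\le2/k.$$
With $k\ge4T/\varepsilon$, a separator therefore exists with probability at least $1-\varepsilon/2$. The expected violation is at most $\varepsilon$. □

## B TOOLS FOR THE LOWER BOUNDS

This appendix supports Sections 4 and 5. Set
$$\gamma=\min\{1/20,\varepsilon/4\},\qquad n=\lceil(\log d)^{1+\gamma}\rceil,\qquad J=\lceil n^{1-\gamma}\rceil,\qquad \delta_0=2^{-n^{1-3\gamma}}.$$
Implicit constants may depend on $C$ and $\varepsilon$. For a fixed $\beta\in(1/(1+\gamma),1)$ we have $d^{O(1)}\le2^{n^\beta}$. Hence Assumption 2.3 applies to circuits of size $d^{O(1)}$.

Call a quantity *negligible* if it is $2^{-\Omega(n)}$. A sum of $d^{O(1)}$ such quantities is negligible. At negligible cost, we condition $\chi$ on $|e|\le n$, and our reductions round hard-wired probabilities to $n$ bits. We write $[\cdot]_q$ for the residue in $\{0,\dots,q-1\}$.

### B.1 Voters built from threshold tests

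Let $n\le n'=O(n\log n)$. A *test* on $z\in\mathbb Z_q^{n'}$ is a condition $\sum_i g_i(z_i)\ge c$, where $c$ and all values of the functions $g_i$ are integers of magnitude $n^{O(1)}$.

**Lemma B.1.** *Let $M=O(J)$. There is a map $\Phi:\mathbb Z_q^{n'}\to\{0,1\}^{d_0}\setminus\{0\}$, with $d_0=d^{o(1)}$ and computable in time $d^{o(1)}$, with the following property. Every $\pm1$-valued function of $M$ tests equals $\operatorname{sgn}\langle\theta,\Phi(z)\rangle$ for some $\theta$, without ties.*

*Proof.* A test is determined by the sign of the odd integer $2(\sum_i g_i(z_i)-c)+1$. Call these integers $Z_1,\dots,Z_M$, and let $W=n^{O(1)}$ bound their magnitudes. Take the least integer $t$ with $9^t\ge2M$, and put
$$p(Z)=\prod_{r=0}^{\lfloor\log W\rfloor}(Z+2^r)^{2t}.$$
For $1\le Z\le W$, every ratio $|Z-2^r|/(Z+2^r)$ is at most $1$, and the one with $2^r\le Z<2^{r+1}$ is at most $1/3$. Hence $0\le p(-Z)\le9^{-t}p(Z)$.

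For $F:\{\pm1\}^M\to\{\pm1\}$, consider
$$\sum_{\omega\in\{\pm1\}^M}F(\omega)\prod_{i=1}^Mp(\omega_iZ_i).$$
Compared with the term indexed by the true signs, all other terms together have relative magnitude at most $(1+9^{-t})^M-1<1$. So the sum has the required sign.

The sum has degree $D=O(J\log^2n)$ in the $Z_i$. It is therefore a linear combination of indicators of assignments to at most $D$ coordinates of $z$. Let $\Phi$ list all these indicators, including the constant one. Then $d_0\le(n'q+1)^D=2^{O(J\log^3n)}$. This is $d^{o(1)}$ because $J=O((\log d)^{1-\gamma^2})$. □

### B.2 Decryption with rare failures

For $z,w,\rho\in\mathbb Z_q^{n'}$, define the integer
$$S(z;w,\rho)=\sum_{i=1}^{n'}[z_iw_i+\rho_i]_q .$$
We say that its *flag is raised* if $|S-n'(q-1)/2|>Jq$.

**Lemma B.2.** *(a) For uniform $\rho$, the flag is raised with a probability $\delta\in(0,\delta_0]$ that does not depend on $z$ or $w$.*

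*(b) Fix $w,\rho$ and an interval $\mathcal I\subseteq\{0,\dots,q-1\}$. There are $O(J)$ tests that determine the flag and, when it is not raised, whether $[\langle z,w\rangle]_q\in\mathcal I$.*

*Proof.* (a) The summands are independent and uniform on $\{0,\dots,q-1\}$. Hoeffding's inequality gives $\delta\le2e^{-2J^2/n'}\le\delta_0$. The value $S=0$ raises the flag, so $\delta>0$.

(b) We have $S\equiv\langle z,w\rangle+\sum_i\rho_i\pmod q$. Within a window of length $2Jq$, the values of $S$ that correspond to $\mathcal I$ form $O(J)$ intervals. □

### B.3 Interpolation

**Lemma B.3.** *For integers $\tau\ge1$ and $K\ge8$ there are reals $\lambda_0,\dots,\lambda_\tau$ with $\sum_r\lambda_r=1$ and $\sum_{r\ge1}|\lambda_r|\le4/K$ such that every polynomial $Q$ of degree at most $\tau$ satisfies*
$$Q(1)=\sum_{r=0}^\tau\lambda_rQ(Kr^2).$$

*Proof.* Use the Lagrange coefficients for the nodes $Kr^2$. Taking $Q=1$ gives their sum. For $r\ge1$,
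$$|\lambda_r|=\frac1{Kr^2}\prod_{\substack{1\le i\le\tau\\ i\ne r}}\frac{i^2-1/K}{|i^2-r^2|}\le\frac1{Kr^2}\cdot\frac{2(\tau!)^2}{(\tau-r)!\,(\tau+r)!}\le\frac2{Kr^2}.$$
Summing over $r\ge1$ proves the bound. □

## C PROOFS FOR MANY LABELERS PER COMPARISON

### C.1 Proof of Theorem 4.1

**Two distributions of dissent rates.** Let $\delta$ be the flag probability for $n'=n+1$. Apply Lemma B.3 with $\tau=n$ and $K=\lceil16/\varepsilon\rceil$. Write $\lambda_r^\pm$ for the positive and negative parts, and put $Z=\sum_r\lambda_r^+=1+\sum_r\lambda_r^-$. Define two distributions:

- $\pi_0$ puts mass $\lambda_r^+/Z$ at $Kr^2\delta$.
- $\pi_1$ puts mass $1/Z$ at $\delta$ and mass $\lambda_r^-/Z$ at $Kr^2\delta$.

Their first $n$ moments agree. Both are supported in $[0,\eta_*]$, where $\eta_*=Kn^2\delta$. We have $\pi_0(\{0\})\ge1-\varepsilon/4$. Since $\lambda_0>0$, the support of $\pi_1$ lies in $[\delta,\eta_*]$. Also $k\le2^{n^{1-4\gamma}}$, so $k\eta_*=o(1)$.

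The law of $k$ independent Bernoulli($\eta$) bits is a polynomial in $\eta$. Its degree-$r$ coefficient is a signed measure of $\ell_1$ norm at most $\binom kr2^r$. Consequently, its mixtures under $\pi_0$ and $\pi_1$ are within $\ell_1$ distance
$$\sum_{r>n}(2k\eta_*)^r,\tag{C.1}$$
which is negligible.

**Encrypted instructions.** For $b\in\{\pm1\}$, $f\in\{0,1\}$, and $\eta$ in the support of $\pi_f$, put
$$p=\frac{\eta-f\delta}{1-\delta}\in[0,1].$$
Let $\alpha(b,f,\eta)$ equal $1-p$ if $b=1$, and $p$ otherwise. List these values as $\alpha_0\le\dots\le\alpha_{R-1}$, repeating entries so that $R=O(n)$ is a power of two. Encrypt an index $j$ as
$$\operatorname{Enc}_s(j)=\big(a,\ \langle a,s\rangle+e+(2j+1)q/(2R)\big),$$
with fresh $a$ and $e$. Its inner product with $\bar s=(-s,1)$ lies in $[jq/R,(j+1)q/R)$, so it determines $j$. A sign $-1$ or $+1$ is encrypted as the index $0$ or $R-1$.

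**The instance.** Choose $s_1,s_2,\rho^*$ uniformly. The *default* $g(c)$ is $+1$ if the flag of $S(c;\bar s_1,\rho^*)$ is raised, and is otherwise the sign encrypted in $c$. A comparison is drawn as follows:

1. Draw a uniform sign $b$ and its encryption $c_1$ under $s_1$.
2. Put $f=\mathbb 1[g(c_1)\ne b]$ and draw $\eta\sim\pi_f$.
3. Let $c_2$ encrypt under $s_2$ an index $j$ with $\alpha_j=\alpha(b,f,\eta)$.
4. Output $x=\Phi(c_1,c_2)$, padded with zeros to dimension $d$.

A voter draws a uniform $\rho$ and a uniform threshold $\vartheta\in[0,1)$. If the flag of $S(c_2;\bar s_2,\rho)$ is raised, it votes $g(c_1)$. Otherwise it votes $+1$ exactly when $\vartheta<\alpha_j$.

The list is sorted, so the last condition asks whether $[\langle c_2,\bar s_2\rangle]_q$ lies in an interval. By Lemmas B.1 and B.2 every voter is linear, and there are finitely many voter types. Given the comparison, a random voter differs from $b$ with probability exactly
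$$\delta f+(1-\delta)p=\eta .$$
Thus $b$ is the majority label, the dissent rate is at most $\eta_*\le\varepsilon/k$, and $x$ is unanimous exactly when $\eta=0$.

**Hardness.** Draw a random instance, training data, and a test comparison. Consider the event that the learner's prediction differs from the test comparison's $b$. We change the experiment three times.

1. Replace every $c_2$ by a uniform vector. A reduction can sample $s_1,\rho^*,b,c_1,\eta$ itself and draw the votes directly from $(b,\eta)$. It uses its challenge samples only to form $c_2$. By Assumption 2.3 for $s_2$, the event's probability changes by $o(1)$.
2. Always draw $\eta$ from $\pi_0$. Since $\eta$ now affects only the votes, the change is negligible by (C.1).
3. Replace every $c_1$ by a uniform vector. Since $f$ is no longer used, Assumption 2.3 for $s_1$ bounds the change by $o(1)$.

Each reduction knows $b$ and can supply the majority labels. In the final experiment the test sign is independent of the learner's input. So the original error probability is at least $1/2-o(1)$.

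Averaged over instances, $\Pr[f=1]\le\delta$ by Lemma B.2. Discard the instances with $\Pr[f=1]>\sqrt\delta$, which have total probability at most $\sqrt\delta$. Some remaining instance has error at least $1/2-o(1)$. On it, $1-u\le\varepsilon/4+\sqrt\delta$, and
$$\mathbb E\operatorname{Viol}\ge\tfrac12-o(1)-(1-u)\ge\tfrac12-\varepsilon.\qquad\square$$

### C.2 Proof of Corollary 4.2

Use the same construction with both $\pi_0$ and $\pi_1$ equal to the point mass at $\delta$. Then $P(x)\in\{\delta,1-\delta\}$ is determined by $b$, so the reductions can supply it. Changes 1 and 3 give error at least $1/2-o(1)$ against the majority. □

## D PROOFS FOR MANY COMPARISONS PER LABELER

This appendix proves Theorem 5.1. Appendix D.1 conceals the default, D.2 builds the instance, D.3 analyzes what a few votes reveal, and D.4 gives the reduction.

Fix the constant $L=\lceil2(C+2)/\varepsilon\rceil$, and let $R$ now be a constant power of two with $R\ge4L/\varepsilon$. Call $0,\dots,R-1$ the *tags*. The tag of $t\in\mathbb Z_q$ is $\lfloor R[t]_q/q\rfloor$. Let
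$$U=\{0,\dots,R/2-L-1\}.$$
These tags will carry the unanimous comparisons.

### D.1 Concealing a shared default

A *rule with $N$ flags* assigns a vote $\psi(j,A)\in\{\pm1\}$ to each tag $j$ and each set $A\subseteq[N]$ of raised flags, subject to
$$\psi(j,A)=1\quad\text{for all }j\in U\text{ and all }A,\qquad\qquad\sum_j\psi(j,\emptyset)=0 .$$
The rule is *anchored* if some flag $i$, its anchor, satisfies $\psi(j,A)=1$ whenever $i\in A$. The anchor represents a true decryption failure: when it is raised, the voter need not know $j$. The other flags are decoys. Write
$$\xi(j)=\psi(j,\emptyset),\qquad\Delta(j,A)=\psi(j,A)-\xi(j).$$

Consider $\nu\le L$ comparisons with tags $\mathbf j=(j_1,\dots,j_\nu)$. Suppose that each flag, independently, is raised on exactly the set $B\subseteq[\nu]$ of comparisons with probability $p_B$. We treat the $p_B$ with $B\ne\emptyset$ as variables. Write $|p|$ for their sum, so that $p_\emptyset=1-|p|$. If $A_\ell$ is the set of flags raised on comparison $\ell$, then
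$$H_{\psi,\mathbf j}(p)=\mathbb E\prod_{\ell=1}^\nu\Delta(j_\ell,A_\ell)$$
is a polynomial in these variables.

**Lemma D.1** (Concealment)**.** *For every sufficiently large integer $\tau$, there is a distribution on $\tau^{O(1)}$ anchored rules, each with at most $N_*=O(\tau^4)$ flags, with the following property. For every odd $\nu\le L$, every $\mathbf j$, and every distribution $p$,*
$$\big|\mathbb E_\psi H_{\psi,\mathbf j}(p)\big|\le2^L\sum_{r>\tau}(2N_*|p|)^r .$$

*Proof.* Write the law of one flag as $\mathbf 1_\emptyset+\sum_{B\neq\emptyset}p_B(\mathbf 1_B-\mathbf 1_\emptyset)$, where $\mathbf 1_B$ is a point mass. Expanding the product over flags gives
$$H_{\psi,\mathbf j}=\sum_{I\subseteq[N]}H^I_{\psi,\mathbf j}.$$
The term $H^I$ is homogeneous of degree $|I|$ and depends only on the values $\psi(j,A)$ with $A\subseteq I$. It satisfies $|H^I|\le2^L(2|p|)^{|I|}$.

Let $M(\psi)$ be the list of polynomials $\sum_{|I|\le\tau}H^I_{\psi,\mathbf j}$, over all odd $\nu\le L$ and all $\mathbf j$. It lies in a vector space of dimension $\tau^{O(1)}$ that does not depend on $N$. Set
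$$K=16(2R+1)^L,\qquad N_0=K\tau^2,\qquad N_*=\tau+\tau^2N_0 .$$
It suffices to show that $0$ is a convex combination of the vectors $M(\psi)$ of anchored rules with at most $N_*$ flags. Carathéodory's theorem then bounds the support, and the terms with $|I|>\tau$ give the stated error.

Suppose not. Then some linear functional is strictly positive on all these vectors. Write $\Lambda(\psi)$ for its value at $M(\psi)$. Let $F(N)$ be the maximum of $|\Lambda(\psi)|$ over all rules with at most $N$ flags, anchored or not. In particular $F(N_*)>0$. We show that $F$ must grow exponentially, although it can grow only polynomially.

We use the following bound twice. If $Q$ is a multilinear polynomial of degree at most $t$ in the indicator vector of $Z\subseteq[N]$, then
$$|Q([N])|\le(2N+1)^t\max_{|Z|\le t}|Q(Z)|.\tag{D.1}$$
Indeed, Möbius inversion bounds each degree-$r$ coefficient by $2^r$ times this maximum, and $\sum_{r\le t}\binom Nr2^r\le(2N+1)^t$.

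*Step 1: adding an anchor changes little.* Let $\psi$ have at most $N$ flags, where $N+N_0\le N_*$. Form $\psi^c$ by adding $c$ new flags, each of which forces the vote $+1$. The new flags are interchangeable. Hence $\Lambda(\psi^c)$ is a fixed linear combination of $\binom c0,\dots,\binom c\tau$, and so a polynomial in $c$ of degree at most $\tau$. Lemma B.3 gives
$$|\Lambda(\psi^1)-\Lambda(\psi)|\le\sum_{r\ge1}|\lambda_r|\,\big|\Lambda(\psi^{Kr^2})-\Lambda(\psi)\big|\le\frac8KF(N+N_0).$$
The rule $\psi^1$ is anchored, so $\Lambda(\psi^1)>0$. Therefore
$$\Lambda(\psi)\ge-\frac8KF(N+N_0).\tag{D.2}$$

*Step 2: deviations on few tags can be negated.* Suppose $\Delta$ vanishes outside a set $Z$ of at most $L$ tags, disjoint from $U$. Outside $U$, an admissible $\xi$ has exactly $L$ entries $+1$ and $R/2\ge L$ entries $-1$, in any positions. So there is an admissible $\xi'$ with $\xi'=-\xi$ on $Z$.

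Define $\psi'(j,A)=-\psi(j,A)$ for $j\in Z$, and $\psi'(j,A)=\xi'(j)$ otherwise. This is a rule with deviation $-\Delta$. Only odd $\nu$ occur in $M$, so $\Lambda(\psi')=-\Lambda(\psi)$. Applying (D.2) to both rules gives
$$|\Lambda(\psi)|\le\frac8KF(N+N_0).$$

*Step 3: exponential growth.* Take any rule $\psi$ with at most $N$ flags. For a set $Z$ of tags outside $U$, let $\psi_Z$ keep $\xi$ and set $\Delta$ to zero outside $Z$. This multiplies $H_{\psi,\mathbf j}$ by $\prod_\ell\mathbb 1[j_\ell\in Z]$. Thus $\Lambda(\psi_Z)$ has degree at most $L$ in the indicator vector of $Z$. By (D.1) and Step 2,
$$F(N)\le(2R+1)^L\,\frac8K\,F(N+N_0)=\tfrac12F(N+N_0).$$
Iterating gives $F(\tau)\le2^{-\tau^2}F(N_*)$.

*Step 4: polynomial growth.* Deleting all flags outside a set $Z$ retains exactly the terms $H^I$ with $I\subseteq Z$. The resulting value of $\Lambda$ therefore has degree at most $\tau$ in the indicator vector of $Z$. By (D.1),
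$$F(N_*)\le(2N_*+1)^\tau F(\tau)\le\Big(\frac{2N_*+1}{2^\tau}\Big)^\tau F(N_*).$$
Since $N_*=O(\tau^4)$, the factor is below one for large $\tau$. This contradicts $F(N_*)>0$. □

From now on take $\tau=\lceil2n^{3\gamma}\rceil$. Then $N_*=O(n^{12\gamma})\le J$. If $|p|\le L\delta_0$, then $2N_*|p|\le\delta_0^{1/2}$, and the bound in Lemma D.1 is $O(2^{-n})$.

### D.2 The instance

Put $n_1=(1+2L)n$ and $n'=4n_1\log q$. Choose uniformly a secret $s\in\mathbb Z_q^n$, a sign $\sigma$, and a matrix $G\in\mathbb Z_q^{n_1\times n'}$.

The map $w\mapsto Gw$ fails to be surjective only if $G^\top y=0$ for some $y\ne0$. This has probability at most $q^{n_1}2^{-n'}$. Excluding events of negligible probability, we assume that $G$ is surjective and that $s$ has an odd coordinate.

**Comparisons.** Divide the features into $d_1=\lfloor d/d_0\rfloor=d^{1-o(1)}$ blocks of size $d_0$. Draw a uniform block, a uniform $a\in\mathbb Z_q^n$, and a uniform $\iota\in[2L]^n$. Let $v\in\mathbb Z_q^{n_1}$ consist of $a$ followed by the one-hot encodings of $\iota_1,\dots,\iota_n$. The comparison $x$ equals $\Phi(G^\top v)$ on the chosen block and zero elsewhere.

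**Responders.** A *responder with key $\kappa\in\mathbb Z_q^{n_1}$* draws a rule $\psi$ from Lemma D.1. Independently for each flag $i$, it draws a uniform solution $w_i$ of $Gw_i=\kappa$ and a uniform $\rho_i$. On input $v$ it outputs $\psi(j,A(v))$, where $j$ is the tag of $\langle v,\kappa\rangle$ and
$$A(v)=\{i:\text{the flag of }S(G^\top v;w_i,\rho_i)\text{ is raised}\}.$$
Note that $\langle G^\top v,w_i\rangle=\langle v,\kappa\rangle$. If the anchor is raised, the output is $+1$. Otherwise the anchor's sum determines $j$. By Lemma B.2, the output is a function of $O(N_*+RJ)=O(J)$ tests on $G^\top v$. By Lemma B.1, it is the sign of a linear function of $\Phi(G^\top v)$.

**Voters.** Independently in each block, a voter draws a table $e=(e_{i,c})_{i\in[n],\,c\in[2L]}$ with independent entries from $\chi$, and then a responder with key $(s,e)$. It votes $\sigma$ times the responder's output. Concatenating the blocks' weight vectors gives a linear voter in $\mathbb R^d$. There are finitely many voter types. The tag that the voter uses is that of
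$$\langle v,(s,e)\rangle=\langle a,s\rangle+\sum_{i=1}^ne_{i,\iota_i},\tag{D.3}$$
and the last sum has magnitude at most $n^2$.

**Unanimous comparisons.** The residues with tags in $U$ form an interval of length $(1/2-L/R)q$. Remove $n^2$ points from each end to obtain $\mathcal I_1$, and $n$ more from each end to obtain $\mathcal I_2$. If $[\langle a,s\rangle]_q\in\mathcal I_1$, then every voter votes $\sigma$. Since $\langle a,s\rangle$ is uniform,
$$u\ge1/2-L/R-o(1).$$
Conversely, on every comparison a random voter's anchor is raised with positive probability. So every unanimous vote equals $\sigma$. Since tags are uniform and $\xi$ is balanced, a random voter votes $\sigma$ on a random comparison with probability at most $1/2+N_*\delta_0$. Hence $u\le1/2+o(1)$, and $|u-1/2|\le\varepsilon$.

### D.3 What a few votes reveal

The next lemma says that the flags depend on the key essentially only through its inner products with the observed inputs.

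**Lemma D.2.** *Fix $v_1,\dots,v_\nu$ with $\nu\le L$. There is a quantity $\zeta(G)\ge0$ with negligible expectation such that the following holds for surjective $G$. For every rule with at most $N_*$ flags, and all keys with $\langle v_\ell,\kappa\rangle=\langle v_\ell,\kappa'\rangle$ for every $\ell$, the laws of $(A(v_\ell))_{\ell\le\nu}$ under $\kappa$ and $\kappa'$ are within total variation distance $\zeta(G)$.*

*Proof.* For $B\subseteq[\nu]$, let $f_B(w)$ be the probability over $\rho$ that the flag with parameters $(w,\rho)$ is raised on exactly $B$. This function depends on $G$ only through the vectors $z_\ell=G^\top v_\ell$. Write
$$f_B(w)=\sum_\omega\hat f_B(\omega)\exp(2\pi\mathrm i\langle\omega,w\rangle/q),\qquad\sum_\omega|\hat f_B(\omega)|^2\le1 .$$
The average of the character $\omega$ over $\{w:Gw=\kappa\}$ is zero unless $\omega=G^\top y$ for some $y$. In that case $y$ is unique, and the average is $\exp(2\pi\mathrm i\langle y,\kappa\rangle/q)$.

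Let $V$ be the $\mathbb Z_q$-span of the $v_\ell$. The terms with $y\in V$ agree for $\kappa$ and $\kappa'$. Since the flags are independent, we may take
$$\zeta(G)=2N_*\sum_B\sum_{y\notin V}|\hat f_B(G^\top y)| .$$

To bound its expectation, let $G$ be uniform over all matrices and condition on the $z_\ell$. The columns of $G$ are then independent and uniform on cosets of $V^\perp$. Since $(V^\perp)^\perp=V$, each $y\notin V$ defines a nonzero homomorphism on $V^\perp$. So each coordinate of $G^\top y$ takes any given value with probability at most $1/2$. It follows that $\mathbb E|\hat f_B(G^\top y)|^2\le2^{-n'}$. Therefore
$$\mathbb E\zeta\le2^{L+1}N_*\,q^{n_1}2^{-n'/2}=2^{L+1}N_*\,q^{-n_1}.\qquad\square$$

**Lemma D.3.** *Fix $v_1,\dots,v_\nu$ with $\nu\le L$, linearly independent modulo two. Let $Y\in\{\pm1\}^\nu$ be the outputs of a responder with a uniform key. The total variation distance between $Y$ and $-Y$, given $G$, has negligible expectation.*

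*Proof.* The two laws have equal even Fourier coefficients and opposite odd ones. Since $L$ is constant, it suffices to bound $\mathbb E\prod_\ell Y_\ell$ over each index set of odd size. After relabeling, take this set to be $[\nu]$.

Because $q$ is a power of two, independence modulo two makes the values $t_\ell=\langle v_\ell,\kappa\rangle$ independent and uniform. Let $j_\ell$ be their tags, and put $\Delta_\ell=\Delta(j_\ell,A(v_\ell))$. Then
$$\mathbb E\prod_\ell Y_\ell=\sum_{B\subseteq[\nu]}\mathbb E\Big[\prod_{\ell\notin B}\xi(j_\ell)\prod_{\ell\in B}\Delta_\ell\Big].$$

Suppose $B\ne[\nu]$, and apply Lemma D.2 to $(v_\ell)_{\ell\in B}$. The conditional expectation of $\prod_{\ell\in B}\Delta_\ell$ given $(\psi,\kappa)$ is within $2^{L+1}\zeta(G)$ of a function of $\psi$ and $(t_\ell)_{\ell\in B}$ alone. Given these, $\prod_{\ell\notin B}\xi(j_\ell)$ has mean zero, because $\xi$ is balanced. So the term has magnitude at most $2^{L+1}\zeta(G)$.

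For $B=[\nu]$, condition on $\kappa$. The tags are then fixed. The flags are independent, with a common law $p$ that does not depend on $\psi$, and $|p|\le L\delta_0$ by Lemma B.2. The conditional term is $\mathbb E_\psi H_{\psi,\mathbf j}(p)$, which is negligible by Lemma D.1. □

### D.4 Proof of Theorem 5.1

**Groups.** A *group* is the set of comparisons that one labeler sees in one block. There are at most $d^{C+1}$ groups. Given the instance and the comparisons, different groups have independent votes. Call a group *good* if:

1. it has at most $L$ members;
2. their vectors $v_\ell$ are linearly independent modulo two;
3. each member $\ell$ has a *private position* $i_\ell\in[n]$, at which its string $\iota_\ell$ differs from that of every other member.

Since $d_1\ge d^{1-\varepsilon/2}$, some group violates condition 1 with probability at most
$$d^C\,d_1\,(m/d_1)^{L+1}\le d^{\,C+1-\varepsilon(L+1)/2}\le1/d .$$
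For a group of size at most $L$, conditions 2 and 3 fail with probabilities at most $2^{L-n}$ and $L2^{-n}$. So all groups are good with probability $1-o(1)$.

**The distinguisher.** It samples $G$, $\sigma$, and all blocks and strings $\iota$. For each comparison it takes a fresh challenge pair $(a,\tilde t)$ and uses that $a$. It rejects if $G$ is not surjective or some group is not good.

In each group, it samples all table entries from $\chi$ except the private entries $e_{i_\ell,\iota_{\ell,i_\ell}}$. It then sets
$$t_\ell=\tilde t_\ell+\sum_{i\ne i_\ell}e_{i,\iota_{\ell,i}} .$$
No private entry occurs in these sums. It draws $\kappa'$ uniformly subject to $\langle v_\ell,\kappa'\rangle=t_\ell$ for all $\ell$. It labels the group by $\sigma$ times the outputs of a responder with key $\kappa'$.

Finally, it builds a test comparison $x$ from one more pair $(a,\tilde t)$ and runs the learner. It accepts exactly when
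$$[\tilde t]_q\in\mathcal I_2\quad\text{and}\quad h(x)\ne\sigma .$$
The rule tables have total size $\tau^{O(1)}2^{N_*}\le d$ and can be hard-wired. Uniform solutions of the surjective linear systems can be sampled by Gaussian elimination with odd pivots. So the circuit has size $d^{O(1)}$.

**LWE samples.** In each group, define the private entry of member $\ell$ to be the error in its challenge pair. The completed table $e$ has the correct law, independently of the comparisons and of the other groups. By (D.3), $t_\ell=\langle v_\ell,(s,e)\rangle$.

Thus $\kappa'$ and $(s,e)$ give the same tags. By Lemma D.2, replacing $\kappa'$ by $(s,e)$ in every group changes the experiment negligibly. After this replacement, the data are those of the instance $(G,s,\sigma)$.

For the test pair, $[\tilde t]_q\in\mathcal I_2$ implies $[\langle a,s\rangle]_q\in\mathcal I_1$. Acceptance therefore implies a Pareto violation, and
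$$\Pr[\text{accept}]\le\mathbb E\operatorname{Viol}+o(1),$$
where the expectation includes the random instance.

**Uniform samples.** Now the $t_\ell$ are uniform, mutually independent, and independent of the comparisons. So each group has its own independent uniform key $\kappa'$. By Lemma D.3, the learner's inputs under $\sigma=1$ and under $\sigma=-1$ are within total variation distance $o(1)$. Hence $\Pr[h(x)\ne\sigma]\ge1/2-o(1)$. The test value $\tilde t$ is independent of this event, so
$$\Pr[\text{accept}]\ge\frac12\Big(\frac12-\frac LR\Big)-o(1)\ge\frac14-\frac\varepsilon8-o(1).$$

By Assumption 2.3, the two acceptance probabilities differ by $o(1)$. Hence the expected violation, averaged over instances, is at least $1/4-\varepsilon/8-o(1)$. For large $d$, some instance of Appendix D.2 therefore has $\mathbb E\operatorname{Viol}\ge1/4-\varepsilon$, and it satisfies $|u-1/2|\le\varepsilon$. □
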